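# THE PRICE OF PRINCIPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belot has shown, for several reductionist theories of chance, that no computable prior defers to chance as the Principal Principle demands. We extend this to every *rich* theory: every theory whose laws include the computable instances of a computably and injectively parametrized family, with the chances that these laws give their own hypotheses bounded away from zero. For any rich theory, an oracle that computes a prior obeying the Principal Principle or the New Principle, or merging with the laws, must be high or of PA degree. When the laws are computable, this threshold is exact for merging. For Computable Frequentism it is exact for the Principal Principle too, which refutes a conjecture of Belot. For his Toy Best System Theory the Principal Principle takes exactly a high oracle. Finally, we construct a theory with computable ergodic laws for which merging needs no oracle, while the Principal Principle takes exactly a high or PA one.

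*2020 Mathematics Subject Classification*: Primary 03B48, Secondary 03D28, 03D32, 60A05.
*Key words and phrases*: Principal Principle, New Principle, merging, high degree, PA degree.

## §1. Introduction.

A reductionist theory of chance says which patterns of events make for which chances. Lewis's Principal Principle [16] says how credence should respond to those patterns. Together they set a rational agent a task, and we can ask how hard it is.

Belot [5] shows that it can be too hard for any Turing machine. For each of Computable Super-Determinism, Computable Frequentism, and a Toy Best System Theory, some priors satisfy his version of the Principal Principle, CCP. But no computable prior does, and no computable prior even merges with all the laws.¹ His arguments are specific to delta-functions and Bernoulli measures, and they leave three questions. How far does the impossibility extend? How much computational power overcomes it? And is merging ever much easier than deferring? On the second question, Belot conjectures that Computable Frequentism takes exactly a high oracle [5, remark 4.11]. On the third, he expects no significant gap for proper theories [5, sec. 5.2].

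Section 2 introduces rich theories. Their laws need not be deterministic, independent, stationary, or mutually singular.

Section 3 contains the main result, Proposition 3.7. For *every* rich theory, an oracle that computes a prior satisfying CCP, the New Principle, or the merging principle must be high or PA. If the laws are computable, every such oracle suffices for merging. We then find the exact thresholds for CCP in Belot's three examples. His conjecture is false, since some low oracles suffice for Computable Frequentism. It becomes true if the prior must be certain that the world has a law, and its analogue for the Toy Best System Theory is true outright.

Section 4 treats frequentist theories with arbitrary stationary ergodic laws. For these, an oracle computes a prior satisfying CCP just in case it computes a probability measure lying above a positive multiple of each law.

Section 5 constructs such a theory, with computable laws, that separates merging from CCP as widely as theories of that kind allow. It also shows that weak merging, which rescues Computable Frequentism, does not rescue its ergodic extension.

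> ¹ See [5, proposition 4.7, corollaries 4.10 and 5.17, and proposition 5.25], and also [4]. The arguments draw on Putnam [20] and on Porter [19], who shows that no computable mixture of Bernoulli measures includes all the computable ones. Barmpalias, Fang, and Stephan [3] show that the related task of identifying each computable Bernoulli measure in the limit takes exactly a high oracle. The class of high-or-PA oracles comes from Jockusch [11], and what is said below about Computable Super-Determinism is essentially a restatement of his results.

### 1.1. Worlds and theories.

We use the framework of [5]. Worlds are sequences $S=S(1)S(2)\ldots\in 2^\omega$. We write $S{\restriction}n$ for the first $n$ bits of $S$ and $[\sigma]$ for the set of worlds beginning with the string $\sigma$. Measures are countably additive Borel measures, $\mu(\sigma)$ abbreviates $\mu([\sigma])$, and $\mu(j\mid\sigma)=\mu(\sigma j)/\mu(\sigma)$. A *prior* is a probability measure that is positive on every string. The point mass at $S$ is $\delta_S$. The Bernoulli measure giving chance $r\in[0,1]$ to 0 is $\nu_r$.

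A *theory of chance* is a partial map $L$ from worlds to probability measures such that, for each value $\lambda$ (a *law*), the set $\Lambda=L^{-1}(\lambda)$ (its *hypothesis*) is Borel and $\lambda(\Lambda)>0$. Distinct laws have disjoint hypotheses. The theory is *proper* if always $\lambda(\Lambda)=1$. Worlds outside the domain of $L$ are *lawless*.

Belot's three theories are proper. *Computable Super-Determinism* assigns $\delta_S$ to each computable $S$. *Computable Frequentism* assigns $\nu_r$ to each world in which the limiting frequency of 0's is a computable number $r$. The *Toy Best System Theory* follows the first rule at computable worlds and the second elsewhere.

### 1.2. Principles.

A prior $\mu$ satisfies one of the following for $L$ if the stated condition holds for every law $\lambda$, with hypothesis $\Lambda$.

- **CCP**: $\mu(\Lambda)>0$ and $\mu(\cdot\mid\Lambda)=\lambda$.
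- **The New Principle** [10, 17]: $\mu(\Lambda)>0$ and $\mu(\cdot\mid\Lambda)=\lambda(\cdot\mid\Lambda)$.
- **M-CCP** (merging): for $\lambda$-almost every $S$, the total variation distance between $\mu(\cdot\mid[S{\restriction}n])$ and $\lambda(\cdot\mid[S{\restriction}n])$ tends to zero.
- **WM-CCP** (weak merging): for $\lambda$-almost every $S$, $\mu(0\mid S{\restriction}n)-\lambda(0\mid S{\restriction}n)\to0$.

A prior $\mu$ merges with $\lambda$ if and only if $\lambda\ll\mu$ ([7, 15]; see [5, propositions 5.6 and 5.7]). Following [14], we say that $\mu$ contains $\lambda$ as a *grain of truth* if $\mu\ge c\lambda$ for some $c>0$.

CCP forces $\lambda(\Lambda)=1$, and so implies the New Principle. It also gives $\mu\ge\mu(\Lambda)\lambda$. A prior containing every law as a grain of truth satisfies M-CCP, and hence WM-CCP.

### 1.3. Oracles.

A measure $\mu$ is *$A$-computable* if the oracle $A$ computes $\mu(\sigma)$ to any requested precision, uniformly in $\sigma$. An *$A$-list* is a uniformly $A$-computable sequence $S_1,S_2,\ldots$ of members of $2^\omega$. A $\Pi^0_1$ *class* is the set of paths through a computable binary tree. An oracle $A$ is *high* if $A'\ge_T\emptyset''$. It is *PA* if it computes a complete consistent extension of Peano arithmetic. We use four known facts.

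**(F1)** $A$ is high if and only if it computes a function that dominates every computable function, that is, bounds it at all but finitely many arguments [18].

**(F2)** The complete consistent extensions of Peano arithmetic form a non-empty $\Pi^0_1$ class without computable members. Some PA oracles are low, and hence not high [12].

**(F3)** Some $A$-list includes every computable sequence if and only if $A$ is high or PA. Some $A$-list consists of exactly the computable sequences if and only if $A$ is high [11].

**(F4)** Call a sequence *random* if it is Martin-Löf random for $\nu_{1/2}$. Some non-empty $\Pi^0_1$ class has only random members. Random sequences are incomputable, have limiting frequency $1/2$, and remain random when a finite string is prefixed [8].

## §2. Rich theories of chance.

A *computable family* is a family $(\lambda_X)_{X\in2^\omega}$ of probability measures such that a single oracle machine computes $\lambda_X$ from $X$, for every $X$.

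**Definition 2.1.** *A theory of chance $L$ is* rich *if there are a computable family $(\lambda_X)$ and an $a>0$ such that the $\lambda_X$ with $X$ computable are pairwise distinct laws of $L$, each of which gives its own hypothesis chance greater than $a$.*

For proper theories the clause about $a$ is automatic. Richness then asks only that the theory recognize some form of law with an adjustable parameter, and allow all computable settings of that parameter. No effectiveness is required of the hypotheses.

**Example 2.2.** The family $(\delta_X)$ shows that Computable Super-Determinism and the Toy Best System Theory are rich. The map
$$r(X)=\tfrac14+\sum_{n\ge1}X(n)3^{-n}$$
is a computable injection into $[\frac14,\frac34]$. So the family $(\nu_{r(X)})$ shows that Computable Frequentism is rich.

**Example 2.3** (Fading bias). Let $\lambda_X$ make the bits independent, with the $n$th equal to 0 with chance $\frac12+(r(X)-\frac12)/\sqrt n$. By Kakutani's theorem [13] these measures are pairwise singular. So the countably many with $X$ computable are carried by disjoint Borel sets, and are the laws of a proper, rich theory. None of them is a delta-function or a Bernoulli measure.

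All that we will need from a chance–credence principle is the following.

**Definition 2.4.** *A probability measure $\mu$ is* open to *$L$ if, for each law $\lambda$ with hypothesis $\Lambda$ and each Borel $B\subseteq\Lambda$, $\lambda(B)>0$ implies $\mu(B)>0$.*

Each of CCP, the New Principle, and M-CCP implies openness.

## §3. Chance, credence, and oracles.

The proof of the main result has a measure-theoretic half and a computational half.

### 3.1. Sieves.

**Definition 3.1.** *A* sieve *is a computable assignment to each string $\sigma$ of a clopen set $C_\sigma$ (given by a finite list of strings), such that distinct strings of equal length receive disjoint sets. A sequence $X$ is* $\mu$-heavy *for the sieve if $\inf_n\mu(C_{X\restriction n})>0$.*

The sets at different levels need not be nested. For the sieve $C_\sigma=[\sigma]$, the heavy sequences are the atoms of $\mu$.

Our first step turns a non-effective separation of measures into an effective one.²

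**Proposition 3.2.** *Let $(\kappa_X)$ be a computable family and let $b$ be rational. Suppose that for any distinct strings $s_1,\ldots,s_m$ of equal length there are sequences $X_i$ extending $s_i$ and pairwise disjoint Borel sets $E_i$ with $\kappa_{X_i}(E_i)>b$. Then there are a computable injection $f:2^\omega\to2^\omega$ and a sieve such that $\kappa_{f(X)}(C_{X\restriction n})>b$ for all $X$ and $n$.*

*Proof.* Say that a string $t$ *certifies* a clopen set $C$ if the machine for the family, consulting only oracle bits in $t$, approximates the measure of $C$ well enough to show that it exceeds $b$. This relation is computably enumerable and persists when $t$ is extended. Moreover, $\kappa_X(C)>b$ if and only if some initial segment of $X$ certifies $C$.

We define strings $s_\sigma,t_\sigma$ and sets $C_\sigma$ level by level, starting with $s_\varnothing$ empty. Suppose that the $s_\sigma$ with $|\sigma|=n$ are distinct and of equal length. Search for extensions $t_\sigma$ of the $s_\sigma$, all of equal length, and pairwise disjoint clopen sets $C_\sigma$, such that each $t_\sigma$ certifies $C_\sigma$. Then put $s_{\sigma j}=t_\sigma j$ for $j=0,1$.

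The search ends. The assumption supplies sequences $X_\sigma$ and disjoint sets $E_\sigma$. By inner regularity we may take the $E_\sigma$ to be compact. Finitely many disjoint compact sets lie in disjoint clopen sets, and these are certified by all long enough initial segments of the respective $X_\sigma$.

Let $f(X)$ be the sequence extending every $t_{X\restriction n}$. ∎

**Proposition 3.3.** *If $L$ is rich and $\mu$ is open to $L$, then there is a sieve for which every computable sequence is $\mu$-heavy.*

*Proof.* Suppose not. Let $(\lambda_X)$ and a rational $a>0$ witness richness. Call a rational $b$ *attained* if there are a computable injection $f$ and a sieve with $\lambda_{f(X)}(C_{X\restriction n})\ge b$ for all $X$ and $n$. Zero is attained, using empty sets, and no number above 1 is. We reach a contradiction by showing that if $b$ is attained, so is $b+a/2$.

Let $f$ and $(C_\sigma)$ witness that $b$ is attained, and put $\kappa_X=\lambda_{f(X)}$. Given distinct strings $s_1,\ldots,s_m$ of equal length, define
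$$D_\tau=C_{s_1\tau}\cup\dots\cup C_{s_m\tau}.$$
This is again a sieve. By our supposition, there is a computable $Y$ with $\inf_n\mu(D_{Y\restriction n})=0$.

Put $X_i=s_iY$. The $f(X_i)$ are distinct computable sequences. So the $\kappa_{X_i}$ are laws with pairwise disjoint hypotheses $\Lambda_i$, and $\kappa_{X_i}(\Lambda_i)>a$. By openness, the restriction of $\kappa_{X_i}$ to $\Lambda_i$ is absolutely continuous with respect to $\mu$. Hence we can choose $n$ so that $D=D_{Y\restriction n}$ satisfies $\kappa_{X_i}(\Lambda_i\cap D)<a/2$ for all $i\le m$. Let
$$E_i=C_{s_i(Y\restriction n)}\cup(\Lambda_i\setminus D).$$
The first pieces are disjoint subsets of $D$, and the second are disjoint subsets of its complement. So the $E_i$ are pairwise disjoint, and $\kappa_{X_i}(E_i)>b+a/2$.

Proposition 3.2 now applies to $(\kappa_X)$ and $b+a/2$. Composing $f$ with the injection it provides shows that $b+a/2$ is attained. ∎

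> ² Bienvenu and Monin [6] recover a measure effectively from its random points in an effectively compact, effectively orthogonal class. We assume no orthogonality, and pay for this by passing to a subfamily.

### 3.2. The threshold.

**Proposition 3.4.** *Fix a sieve and an $A$-computable probability measure $\mu$. There are uniformly $A$-computable trees $T_0\subseteq T_1\subseteq\cdots$ such that:*

1. *if $\mu(C_\tau)\ge2^{-k}$ for every initial segment $\tau$ of $\sigma$, then $\sigma\in T_k$;*
2. *a sequence is $\mu$-heavy if and only if it is a path through some $T_k$;*
3. *every such path is $A$-computable.*

*Proof.* Using $A$, compute a rational at distance less than $2^{-k-2}$ from $\mu(C_\tau)$. Say that $\tau$ *passes test $k$* if this rational exceeds $3\cdot2^{-k-2}$. Then $\tau$ passes if $\mu(C_\tau)\ge2^{-k}$, and passes only if $\mu(C_\tau)>2^{-k-1}$. Let $T_k$ consist of the strings all of whose initial segments pass test $k$. The inclusions, (1), and (2) follow.

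By disjointness, $T_k$ has fewer than $2^{k+1}$ strings of each length. So it has finitely many paths. Each is isolated, and isolated paths through an $A$-computable binary tree are $A$-computable. ∎

The next step is a variant, for trees of bounded width, of the dichotomy behind Jockusch's theorem (F3).

**Proposition 3.5.** *Suppose that $\mu$ is an $A$-computable probability measure, that every computable sequence is $\mu$-heavy for a given sieve, and that $A$ is not high. Then for every non-empty $\Pi^0_1$ class $P$ there are a string $\sigma$ and a $Z\in P$ such that $\sigma Z$ is $\mu$-heavy.*

*Proof.* Suppose this fails for $P$, the set of paths through the computable tree $U$. Let $h(n)$ be the least $s$ for which there are no $\sigma$ of length $n$ and $\tau\in U$ of length $s$ with $\sigma\tau\in T_n$. By König's lemma $h$ is total, and so it is $A$-computable. Put $H(n)=n+\max_{m\le n}h(m)$. This function is non-decreasing, and $H(n)\ge n$.

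Let $g$ be any computable function with positive integer values. Let $\tau_i$ be the lexicographically first string in $U$ of length $g(i)$, and let $n_i=\sum_{j<i}g(j)$. The sequence $X=\tau_0\tau_1\ldots$ is computable, so it is a path through some $T_k$.

For $i\ge k$ we have $n_i\ge k$, and therefore $(X{\restriction}n_i)\tau_i\in T_{n_i}$. It follows that $g(i)<h(n_i)$, so $n_{i+1}\le H(n_i)$. Writing $H^j$ for the $j$th iterate, we have for all $i\ge n_k$:
$$g(i)\le n_{i+1}\le H^{i+1-k}(n_k)\le H^{i+1}(i).$$
So the $A$-computable function $i\mapsto H^{i+1}(i)$ dominates every computable function. By (F1), $A$ is high, a contradiction. ∎

For the upper bound we use a routine consequence of (F3).

**Proposition 3.6.** *Every high or PA oracle computes a prior that contains each computable probability measure as a grain of truth.*

*Proof.* Computably assign to the strings $\sigma$ disjoint blocks of $|\sigma|+3$ positions. For $S\in2^\omega$, let $q_S(\sigma)\in[0,1)$ be the dyadic rational whose digits are the bits of $S$ in the block for $\sigma$. Put $\varepsilon_n=2^{-n-1}$, and define a computable family of priors by
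$$\mu_S(0\mid\sigma)=(1-\varepsilon_{|\sigma|})\,q_S(\sigma)+\varepsilon_{|\sigma|}/2 .$$

If $\lambda$ is a computable prior, there is a computable $S$ with $|q_S(\sigma)-\lambda(0\mid\sigma)|\le\varepsilon_{|\sigma|}/2$ for all $\sigma$. Then $\mu_S(j\mid\sigma)\ge(1-\varepsilon_{|\sigma|})\lambda(j\mid\sigma)$ for both bits $j$. So $\mu_S\ge c\lambda$, where $c=\prod_n(1-\varepsilon_n)>0$. An arbitrary computable probability measure $\lambda$ is at most twice the computable prior $\frac12(\lambda+\nu_{1/2})$.

Now take $\sum_k2^{-k}\mu_{S_k}$, for a list $(S_k)$ that includes every computable sequence. ∎

**Proposition 3.7** (Main result). *Let $L$ be a rich theory of chance and let $A$ be an oracle.*

1. *If $A$ computes a prior open to $L$, then $A$ is high or PA. In particular, this holds if $A$ computes a prior satisfying CCP, the New Principle, or M-CCP for $L$.*
2. *If the laws of $L$ are all computable, then $A$ computes a prior satisfying M-CCP for $L$ if and only if $A$ is high or PA.*
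3. *If the laws of $L$ are all computable, and $A$ computes a prior that satisfies CCP or the New Principle for $L$ and gives the lawless worlds probability zero, then $A$ is high.*

*Proof.* (1) Let $\mu$ be the prior, and take the sieve of Proposition 3.3. If $A$ is not high, Proposition 3.5 and (F2) give a heavy sequence $\sigma Z$ with $Z$ a completion of Peano arithmetic. By Proposition 3.4, $A$ computes $Z$.

(2) Combine (1) with Proposition 3.6.

(3) Again let $\mu$ be the prior and take the sieve of Proposition 3.3. By Proposition 3.5 and (F2), it is enough to show that every heavy sequence is computable.

Each hypothesis has positive probability, so there are only countably many laws $\lambda_1,\lambda_2,\ldots$, and $\mu=\sum_k\mu(\Lambda_k)\lambda_k(\cdot\mid\Lambda_k)$. Suppose that $\mu(C_{X\restriction n})\ge\varepsilon>0$ for all $n$. Choose $m$ with $\sum_{k>m}\mu(\Lambda_k)<\varepsilon/2$. Then for all $n$,
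$$\sum_{k\le m}\frac{\mu(\Lambda_k)}{\lambda_k(\Lambda_k)}\,\lambda_k(C_{X\restriction n})\ge\frac\varepsilon2 .$$
So $X$ is heavy for the computable measure $\frac1m\sum_{k\le m}\lambda_k$. By Proposition 3.4 with the empty oracle, $X$ is computable. ∎

**Corollary 3.8.** *No computable prior satisfies CCP, the New Principle, or M-CCP for any rich theory of chance.*

**Example 3.9.** The uniform bound $a$ in Definition 2.1 cannot be dropped. Let $\lambda_X$ choose the first bit with bias $r(X)$ and the others by fair tosses. Enumerate the computable sequences without repetition as $X_1,X_2,\ldots$, and assign $\lambda_{X_k}$ to the worlds in $[10^k1]$. The fair coin measure satisfies both M-CCP and the New Principle for this theory.

### 3.3. Belot's conjecture.

Suppose that a prior is a countable mixture in which each law of a proper theory has positive weight, and whose other components are carried by the lawless worlds. Conditioning on a hypothesis removes every component except the corresponding law, so the prior satisfies CCP [5, proposition 3.4].

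**Proposition 3.10.** *Let $L$ be Computable Frequentism or Computable Super-Determinism. An oracle computes a prior satisfying CCP for $L$ if and only if it is high or PA. It computes such a prior that gives the lawless worlds probability zero if and only if it is high.*

*Proof.* Necessity follows in both cases from Proposition 3.7.

Given a high or PA oracle $A$, let $(S_k)$ be an $A$-list including every computable sequence, and let $r_k$ be the real with binary expansion $S_k$. For Computable Frequentism use $\sum_k2^{-k}\nu_{r_k}$. For Computable Super-Determinism use $\sum_k2^{-k}\delta_{S_k}$. Each is an $A$-computable prior in which every law appears, and any component that is not a law is carried by the lawless worlds. If $A$ is high, (F3) lets us take every $S_k$ computable, so that every component is a law. ∎

By (F2), then, a low oracle can compute a prior satisfying CCP for Computable Frequentism, contrary to the conjecture.³ The prior just constructed relies on the lawless worlds to absorb the incomputable entries in its list. A Best System theory can leave too few lawless worlds for that.

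**Proposition 3.11.** *Suppose that $\delta_S$ is a law of $L$ for each computable $S$, and that $L$ assigns an atomless law to each random world. Then any oracle that computes a prior satisfying CCP or the New Principle for $L$ is high.*

*Proof.* Let $\mu$ be such a prior, and use the sieve $C_\sigma=[\sigma]$. If $S$ is computable, then it belongs to the hypothesis of $\delta_S$, so openness makes it an atom of $\mu$. If $S$ is random, with law $\lambda$ and hypothesis $\Lambda$, then $\mu(\{S\})=\mu(\Lambda)\lambda(\{S\}\mid\Lambda)=0$. So all computable sequences are heavy and no random sequence is. Apply Proposition 3.5 to the class in (F4). ∎

**Corollary 3.12.** *An oracle computes a prior satisfying CCP for the Toy Best System Theory if and only if it is high.*

*Proof.* This theory assigns $\nu_{1/2}$ to every random world, so Proposition 3.11 applies. Conversely, given a high oracle, list exactly the computable sequences and average the two priors from the proof of Proposition 3.10. The result is a positive mixture of exactly the laws of the theory. ∎

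> ³ The conjecture rests on an analogy with identification in the limit, where highness is the right threshold [1, 3]. Remark 4.8 of [5] needs a similar amendment: by (F3) and the relativization of [5, corollary 4.16], the oracles that allow next-bit extrapolation of every computable binary sequence are those that are high or PA.

## §4. From grains of truth to deference.

Proposition 3.7(2) cannot be extended to CCP without some restriction on the theory.

**Example 4.1.** Fix any $X\in2^\omega$. For $k\ge1$, assign to the worlds in $[0^k1]$ the law that produces $0^k1$, then one bit of bias $(1+X(k))/3$, and then fair bits. This theory is proper, its laws are computable, and $\nu_{1/2}$ contains each of them as a grain of truth. But any prior $\mu$ satisfying CCP computes $X$, since $\mu(0\mid0^k1)=(1+X(k))/3$.

Nothing like this happens for a broad class of frequentist theories. A finite measure $\rho$ is *stationary* if it is invariant under the shift, that is, if $\rho(w)=\rho(0w)+\rho(1w)$ for all strings $w$. For a stationary ergodic probability measure $\lambda$, let $G_\lambda$ be the set of worlds in which each string $w$ occurs with limiting frequency $\lambda(w)$. These sets are Borel, shift-invariant, and pairwise disjoint. By the ergodic theorem, $\lambda(G_\lambda)=1$.

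**Definition 4.2.** *An* ergodic frequentist theory *is given by a set of stationary ergodic probability measures. It assigns each $\lambda$ in the set to the worlds in $G_\lambda$ and leaves all other worlds lawless.* Computable Ergodic Frequentism *is given by the set of all computable such measures.*

**Proposition 4.3.** *For any $A$-computable probability measure $\mu$, there is an $A$-computable stationary prior $\bar\mu$ such that $\rho\le2\bar\mu$ for every stationary measure $\rho\le\mu$.*

*Proof.* (a) The set $\mathcal K$ of stationary measures below $\mu$ has a greatest element.

Let $\rho_1,\rho_2\in\mathcal K$, and let $\rho_1\wedge\rho_2$ be the greatest measure below both. Its image under the shift is also below both, and hence is below $\rho_1\wedge\rho_2$. The two have the same total mass, so they are equal. Thus $\rho_1\wedge\rho_2$ is stationary, and the least upper bound $\rho_1+\rho_2-\rho_1\wedge\rho_2$ belongs to $\mathcal K$. Being non-empty and compact, $\mathcal K$ has an element $\rho^*$ of greatest total mass. Closure under least upper bounds makes $\rho^*$ the greatest element.

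(b) The relation $q>\rho^*(\sigma)$, for rational $q$, is computably enumerable in $A$.

It holds just in case no function $x$ from strings to $[0,1]$ satisfies $x(\sigma)\ge q$, the equations
$$x(w)=x(w0)+x(w1)=x(0w)+x(1w)\tag{$*$}$$
for all $w$, and the inequalities $x(w)\le p$ for all $w$ and all rational $p>\mu(w)$. The oracle $A$ can enumerate these constraints. By compactness they are inconsistent just in case finitely many of them are, and the consistency of finitely many rational linear constraints is decidable.

(c) We use $A$ to compute a rational-valued solution $\pi$ of $(*)$ with $\pi(\sigma)>\rho^*(\sigma)$ for all $\sigma$.

Set $\pi(\varnothing)=2$. Suppose that $\pi$ is defined and exceeds $\rho^*$ on strings of length at most $n$, and satisfies $(*)$ for $|w|<n$. Using (b), search for rational values on the strings of length $n+1$ that exceed $\rho^*$ and satisfy $(*)$ for $|w|=n$.

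To see that such values exist, put $d=\pi-\rho^*$ on strings of length at most $n$. This function is positive and satisfies $(*)$ for $|w|<n$. If $n=0$, extend it by $d(0)=d(1)=d(\varnothing)/2$. Otherwise use the usual Markov extension: for bits $i,j$ and $|v|=n-1$, put
$$d(ivj)=\frac{d(iv)\,d(vj)}{d(v)}.$$
Summing over $j$ gives $d(iv)$, and summing over $i$ gives $d(vj)$. So $\rho^*+d$ supplies real values with the required properties. The equations have rational coefficients and constants, so their rational solutions are dense among their real solutions. The inequalities are strict, so some rational solution satisfies them.

Take $\bar\mu=\pi/2$. ∎

**Proposition 4.4.** *Let $L$ be an ergodic frequentist theory. An oracle computes a prior satisfying CCP for $L$ if and only if it computes a probability measure containing each law of $L$ as a grain of truth.*

*Proof.* One direction was noted in Section 1.2. For the other, let $\mu$ contain each law as a grain of truth, and take $\bar\mu$ from Proposition 4.3. Then $\bar\mu$ also contains each law $\lambda$ as a grain of truth, so $\bar\mu(G_\lambda)>0$.

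Let $F_{w,n}(S)$ be the proportion of the first $n$ positions of $S$ at which an occurrence of $w$ begins. Since $\bar\mu$ is stationary and $G_\lambda$ is shift-invariant,
$$\bar\mu([w]\cap G_\lambda)=\int_{G_\lambda}F_{w,n}\,d\bar\mu$$
for every $n$. By bounded convergence, the right side tends to $\bar\mu(G_\lambda)\lambda(w)$. So $\bar\mu(\cdot\mid G_\lambda)=\lambda$. ∎

**Corollary 4.5.** *For any ergodic frequentist theory with computable laws, every high or PA oracle computes a prior satisfying CCP. For Computable Ergodic Frequentism, no other oracle does.*

*Proof.* The first claim follows from Propositions 3.6 and 4.4. The second follows from Proposition 3.7, since the family $(\nu_{r(X)})$ shows the theory to be rich. ∎

## §5. Is learning any cheaper?

### 5.1. Merging.

Example 4.1 already separates M-CCP from CCP, but by a coding trick that has nothing to do with patterns in the data. We now give a separation with stationary laws and frequentist hypotheses. It survives any redrawing of those hypotheses, and by Corollary 4.5 it is as wide as an ergodic frequentist theory with computable laws permits.

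**Proposition 5.1.** *There is an ergodic frequentist theory $L^\dagger$, whose laws are computable and mixing, such that:*

1. *some computable prior satisfies M-CCP for $L^\dagger$;*
2. *any oracle that computes a probability measure containing each law of $L^\dagger$ as a grain of truth is high or PA.*

*Consequently, an oracle computes a prior satisfying CCP for $L^\dagger$ if and only if it is high or PA.*

Each law will describe a coin that passes through rare but very long spells of unusual bias.⁴ An agent who only needs to merge can ignore spells of a given kind until there has been time to compute their bias. An agent who obeys CCP must allow from the outset that such a spell may already be under way.

*Proof.* (a) *The laws.* By the strong law of large numbers, Proposition 3.2 applies to $(\nu_{r(X)})$ with $b=\frac12$. It gives a sieve and a computable map $p:2^\omega\to[\frac14,\frac34]$ such that
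$$\nu_{p(X)}(C_{X\restriction n})>\tfrac12\quad\text{for all }X\text{ and }n.\tag{1}$$
Let $U$ be a computable tree whose paths are the completions of Peano arithmetic.

Fix a program $e\ge1$, total or not, with positive integer inputs. Put $t_0=0$. For $k\ge1$, let $t_k$ be the least $s>t_{k-1}$ such that program $e$ on input $k$ halts within $s$ steps with output at most $s$, if there is such an $s$. From $e$ and $n$ we can compute the finite list of those $t_k$ that are defined and at most $n$.

Put $p_0=\frac12$ and $\ell_0=0$. When $k\ge1$ and $t_k$ is defined, compute:

- $\sigma_k$, the first string in $U$ of length $t_k$;
- $p_k=p(\sigma_k000\ldots)$;
- an integer $\ell_k>\max(t_k,\ell_{k-1})$ such that membership in each $C_\tau$ with $|\tau|\le t_k$ depends only on the first $\ell_k$ bits.

Take independent uniform random variables $u_n$ and $v_{k,n}$ in $[0,1]$, for $n\in\mathbb Z$ and $k\ge1$. A *$k$-spell* begins at time $m$ if $v_{k,m}<2^{-k}/\ell_k$, and it covers the times $m,\ldots,m+2\ell_k-1$. Union bounds give
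$$\Pr(\text{some $k$-spell covers }n)\le2\cdot2^{-k},\qquad\Pr(\text{some $k$-spell meets }[1,\ell_k])\le3\cdot2^{-k}.\tag{2}$$

Suppose that $e$ is total. Let $R(n)$ be the largest $k$ such that a $k$-spell covers $n$, or 0 if there is none. By (2) and the Borel–Cantelli lemma, this is almost surely well defined. Let $x(n)=0$ if $u_n<p_{R(n)}$, and $x(n)=1$ otherwise. Let $\lambda_e$ be the distribution of $x(1)x(2)\ldots$.

The process $x$ is a shift-equivariant function of an i.i.d. process, so $\lambda_e$ is stationary and mixing, and hence ergodic. It is also computable. If we ignore the $k$-spells with $k>j$, the distribution of the first $n$ bits can be computed from $j$ and $n$, and by (2) it differs from the true one by at most $2n2^{-j}$.

Let $L^\dagger$ be the ergodic frequentist theory whose laws are the $\lambda_e$ with $e$ total.

(b) *Merging.* For any program $e$, define $y(n)$ for $n\ge1$ just as $x(n)$ was defined, but counting at time $n$ only the $k$-spells for which $t_k$ is defined and at most $n$. The distribution of the first $n$ bits of $y$ is a finite mixture of product distributions, computable from $e$ and $n$ whether or not $e$ is total. It gives each string positive probability.

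Enumerate effectively the finite sets of positions. Let $\eta_{e,j}$ be the distribution of $y$ after the bits in the $j$th set are flipped. Then
$$\eta=\sum_{e,j\ge1}2^{-e-j}\eta_{e,j}$$
is a computable prior.

Let $e$ be total. If $x(n)\ne y(n)$, then for some $k$ a $k$-spell covers $n$ and $n<t_k<\ell_k$. By (2) and Borel–Cantelli, almost surely there are only finitely many $k$ for which a $k$-spell meets $[1,\ell_k]$. So $x$ and $y$ almost surely differ in only finitely many positions. Hence $\lambda_e(B)\le\sum_j\eta_{e,j}(B)$ for every Borel set $B$, and $\lambda_e\ll\eta$. This proves the first claim.

(c) *Grains of truth.* Let $e$ be total and let $k\ge3$. The probability that a $k$-spell begins in $[1-\ell_k,0]$, and so covers all of $[1,\ell_k]$, is
$$1-(1-2^{-k}/\ell_k)^{\ell_k}\ge1-\exp(-2^{-k})\ge2^{-k-1}.$$
Since the $\ell_j$ increase, (2) shows that with probability at least $1-3\cdot2^{-k}>\frac12$ no $j$-spell with $j>k$ meets $[1,\ell_k]$. These two events and the family $(u_n)$ are independent. When both events occur, $R(n)=k$ throughout $[1,\ell_k]$. So
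$$\lambda_e(B)\ge2^{-k-2}\,\nu_{p_k}(B)\tag{3}$$
whenever $B$ depends only on the first $\ell_k$ bits.

Now let $\mu$ be an $A$-computable probability measure containing each $\lambda_e$ as a grain of truth, and suppose that $A$ is not PA. Take the trees $T_k$ of Proposition 3.4 for $\mu$ and our sieve. Their paths are $A$-computable, so none is a path through $U$. By König's lemma, $A$ can therefore compute the least length $h(k)$ at which $T_{2k}\cap U$ has no strings. This function does not depend on $e$.

Given a total $e$, choose $c>0$ with $\mu\ge c\lambda_e$. By (1) and (3), for all large $k$ and every initial segment $\tau$ of $\sigma_k$,
$$\mu(C_\tau)>c\,2^{-k-3}\ge2^{-2k}.$$
So $\sigma_k\in T_{2k}\cap U$, and therefore $t_k<h(k)$. Since $t_k$ bounds the output of program $e$ on input $k$, the function $h$ dominates every computable function. By (F1), $A$ is high. This proves the second claim.

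The final assertion follows from the second claim and Corollary 4.5. ∎

> ⁴ Tying rare, long-lasting regimes to the running times of programs is a familiar way of building ineffectiveness into a stationary process. Compare V'yugin's example of a computable stationary process whose ergodic averages have no computable rate of convergence [22].

### 5.2. Weak merging.

Richness alone is no obstacle to weak merging. The fair coin measure satisfies WM-CCP for the theory of Example 2.3, and the Bayes–Laplace prior satisfies it for Computable Frequentism [5, example 5.23]. But this escape closes once frequentists admit all computable ergodic laws.⁵

**Proposition 5.2.** *Let $L$ be Computable Super-Determinism, the Toy Best System Theory, or Computable Ergodic Frequentism. An oracle $A$ computes a prior satisfying WM-CCP for $L$ if and only if it is high or PA.*

*Proof.* Sufficiency follows from Proposition 3.6. For necessity, let $\mu$ be an $A$-computable prior satisfying WM-CCP.

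It is enough to find an $A$-computable real-valued function $F$ on strings with the following property: for each computable $X$ and all large $n$, $F(X{\restriction}n)>0.6$ if $X(n+1)=1$, and $F(X{\restriction}n)<0.4$ otherwise. Approximating $F$ to within $0.1$ then gives a total $A$-computable rule for guessing the next bit, which errs only finitely often on each computable sequence. Extending each finite string by this rule's guesses gives an $A$-list that includes every computable sequence, and (F3) applies.

For the first two theories, take $F(\sigma)=\mu(1\mid\sigma)$.

For the third, associate with $X$ the Markov chain on $\{0,1,2,\ldots\}$ that moves from $n$ to 0 with probability $q_n=(1+X(n+1))/3$, and otherwise moves to $n+1$. It outputs 1 in state 0 and outputs 0 in every other state. The chain is irreducible, with stationary weights proportional to $\prod_{j<n}(1-q_j)\le(2/3)^n$. So its stationary output distribution $\kappa_X$ is ergodic, and is computable when $X$ is.

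Condition on the first bit being 1, so that the chain starts at 0. Let $W_n$ be the output up to and including the first visit to state $n$. This string is almost surely finite, has length greater than $n$, and ends in $10^n$. So $\kappa_X(1\mid W_n)=q_n$.

The distribution of $W_n$ depends only on $X{\restriction}n$. It is given by rational probabilities that are computable from $X{\restriction}n$ and sum to one. Hence
$$F(X{\restriction}n)=\mathbb E\,[\mu(1\mid W_n)]$$
defines an $A$-computable function on strings. For computable $X$, weak merging and bounded convergence give $F(X{\restriction}n)-q_n\to0$, as required. ∎

> ⁵ Bailey [2] and Ryabko [21] showed that no predictor weakly merges with all stationary ergodic measures, computable or not; see also [9]. The chain used here is modelled on Ryabko's.

## §6. Scorecard.

Each entry says exactly which oracles compute a prior satisfying the principle. All five theories are proper, so for them the New Principle coincides with CCP.

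| Theory | CCP | M-CCP | WM-CCP |
|---|---|---|---|
| Computable Super-Determinism | high or PA | high or PA | high or PA |
| Computable Frequentism | high or PA | high or PA | all |
| Toy Best System Theory | high | high or PA | high or PA |
| Computable Ergodic Frequentism | high or PA | high or PA | high or PA |
| $L^\dagger$ | high or PA | all | all |

*CCP*: Proposition 3.10, Corollaries 3.12 and 4.5, and Proposition 5.1.

*M-CCP*: Proposition 3.7(2) for the four rich theories, and Proposition 5.1 for $L^\dagger$.

*WM-CCP*: Proposition 5.2, together with [5, example 5.23] for Computable Frequentism and Proposition 5.1 for $L^\dagger$.

## §7. Conclusion.

The conflict that Belot found does not depend on special features of deterministic laws or coin tosses. It arises for any proper theory that has distinct laws for all computable settings of a parameter in a computable family. Moving to improper theories and the New Principle does not remove it, so long as the chances those laws give their own hypotheses stay bounded away from zero.

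The size of the conflict does depend on the details. Adding deterministic laws to Computable Frequentism raises the price of CCP from a high-or-PA oracle to a high one, and leaves the price of merging unchanged. And there are ergodic frequentist theories whose laws a computable agent can learn, in the strong sense of merging, although no computable agent can defer to them. So whether a reductionist account asks the impossible of computable agents can turn on the choice between a norm of learning and a norm of deference.
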